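\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Sm}{\mathcal{S}_{d,\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\{#1\}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The price of a leakage guarantee:\\
Nonparametric rates for NML classification\\ in parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalised maximum likelihood (NML) coding turns any data-dependent sub-model into a classifier, whose excess error Rosas, Mediano and Gastpar bounded using the sub-model's misspecification and maximal leakage. Here we determine how small this bound can be made by any choice of sub-model. Over models with $d$ parameters and $\beta$ bounded derivatives in the parameter, its optimal worst-case value after $n$ samples has order $n^{-\beta/(2\beta+d)}$ when there are three or more classes. This is the rate of nonparametric regression, with the parameter space in the role of the input space. For two classes the rate is the same if $d\le\beta$, and is $(\ln n/n)^{1/3}$ otherwise. A better analysis cannot remove the loss: for any number of classes, the best NML classifier whose sub-model contains the true distribution has worst-case excess error of order $n^{-\beta/(2\beta+d)}$. A plug-in classifier attains $O(\sqrt{\ln n/n})$ on all of these models.
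\end{abstract}

\section{Introduction}

A learner that cannot identify the distribution of its data can keep a set of candidates and act in a way that suits all of them. In compression, the minimax way of doing so is the \emph{normalised maximum likelihood} (NML) code~\cite{shtarkov}. Its regret coincides with the \emph{maximal leakage}~\cite{issa} from the identity of the candidate to the data.

Building on Ref.~\cite{fogel}, Rosas, Mediano and Gastpar~\cite{rmg} applied this principle to classification. They bound the excess error of the NML classifier of a data-dependent sub-model using two terms: the distance from the sub-model to the truth, and its leakage. Taking a ball around an estimator, they obtain an asymptotic $1/\sqrt n$ rate for regular models, and consistency without a rate for non-identifiable ones. This leaves open which rate can be guaranteed uniformly, as PAC learning requires, and whether other sub-models would do better.

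Several lines of work show that accounting for all plausible candidates can cost more than learning. Without label noise, the region where the candidates disagree is governed by the star number~\cite{hanneke}. With noise, related roles are played by the eluder dimension~\cite{russo} and by scale-sensitive disagreement coefficients~\cite{foster}. An online learner that must either predict accurately or abstain, given $N$ candidates, abstains of order $N/\epsilon^2$ times up to a logarithm~\cite{diuk}, and optimistic bandit algorithms can over-explore on small neural networks~\cite{dong}. In statistics, the analogue of leakage is the average width of a confidence band~\cite{naiman}. Our examples use the basic device of this literature, a family of alternatives that each differ from a reference on few inputs. To our knowledge, however, these works do not give rates in terms of smoothness in the parameter. Nor do they determine the best value of the bound of Ref.~\cite{rmg}, which allows the sub-model to exclude the truth.

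This paper finds the exact worst-case order of that bound, and of the error of NML classifiers whose sub-models contain the truth (Theorem~\ref{thm:rates}). The exponent is Stone's nonparametric one~\cite{stone}, although the models are parametric. The converse (Theorem~\ref{thm:lower}) is a dichotomy: with three or more classes, either the classifier converges slowly or the bound is vacuous on half of the inputs. The matching constructions are a confidence set that loses no logarithmic factor (Proposition~\ref{prop:cover}) and, for two classes, a sub-model elected by the training inputs (Proposition~\ref{prop:binary}). We also show that a gap remains for one fixed distribution, and for well-conditioned linear models (Propositions~\ref{prop:fixed} and~\ref{prop:linear}).

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conc} concludes. Complete proofs are given in the Appendices.

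\section{Preliminaries}\label{sec:prelim}

\subsection{Scenario}

An input $X\sim\mu$ has a label $Y\in\{1,\dots,K\}$, $K\ge2$, with conditional distribution $f(y|x)$. The learner knows a model $\Pm$ that contains $f$, and observes $n$ independent samples $z^n=((x_j,y_j))_{j\le n}$. To avoid questions of measurability we take input spaces to be countable; no bound depends on their size. A confidence parameter $\delta\in(0,1/2)$ is fixed throughout.

A \emph{selection rule} maps $z^n$, possibly at random, to a non-empty sub-model $\A\subseteq\Pm$ of any shape. The rule does not see the test input. This is the Markov condition of~\cite[Sec.~III-A]{rmg}, and the setting of Corollary~1 and Proposition~1 there.

\subsection{NML classification and leakage}

The envelope of $\A$ is $u_\A(y|x)\coloneqq\sup_{p\in\A}p(y|x)$. The NML classifier $h_\A(x)$ is a maximiser of $u_\A(\cdot|x)$, with ties broken arbitrarily. A singleton $\A$ gives a plug-in classifier. The leakage and the misspecification at $x$ are
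\begin{align*}
\Lk(x)&\coloneqq\ln\sum_y u_\A(y|x),\\
\Delta(x)&\coloneqq\inf_{p\in\A}\ \max_{y:f(y|x)>0}\ln\frac{f(y|x)}{p(y|x)},
\end{align*}
and both are non-negative. Theorem~1 of Ref.~\cite{rmg} states that
\begin{equation}\label{eq:rmg}
\max_y f(y|x)-f(h_\A(x)|x)\le e^{\Delta(x)+\Lk(x)}-1 .
\end{equation}
We use four averages over the test input, with $\A$ held fixed:
\begin{align*}
R(\A)&\coloneqq\E_X\big\{\max_y f(y|X)-f(h_\A(X)|X)\big\},\\
B(\A)&\coloneqq\E_X\min\big\{1,e^{\Delta(X)+\Lk(X)}-1\big\},\\
\Lambda(\A)&\coloneqq\E_X\big\{e^{\Lk(X)}-1\big\},\\
V(\A)&\coloneqq\mu\{x:\Delta(x)\ge\ln2\}.
\end{align*}
Thus $R$ is the excess error, $B$ is the guarantee provided by \eqref{eq:rmg}, and $\Lambda$ measures the leakage. The quantity $V$ is the fraction of inputs on which misspecification alone makes \eqref{eq:rmg} vacuous. It follows that
\begin{equation}\label{eq:order}
\max\{R,V\}\le B,\qquad f\in\A\ \Rightarrow\ V=0,\ B\le\Lambda .
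\end{equation}

\subsection{Smooth models}

For integers $d,\beta\ge1$, let $\Sm$ be the class of models $\{p_\theta:\theta\in[0,1]^d\}$ in which every map $\theta\mapsto p_\theta(y|x)$ has continuous partial derivatives of orders $1,\dots,\beta$, all bounded by $1$ in absolute value. Nothing is assumed about the dependence on $x$.

Let $\sigma_{\max}(\theta|x)$ be the largest eigenvalue of the Fisher matrix of $p_\theta(\cdot|x)$, the quantity used to control leakage in Ref.~\cite{rmg}. Since $|\partial_i p_\theta(y|x)|^2\le\sigma_{\max}(\theta|x)$, a positive, continuously differentiable model with $\sigma_{\max}\le1$ belongs to $\mathcal S_{d,1}$.

\section{The best guarantees over all sub-models}\label{sec:main}

\subsection{Optimal rates for smooth models}

Let $B_n^*$ be the infimum of those $\epsilon$ for which every model in $\Sm$ has a selection rule satisfying
\[
\prob{B(\A)\le\epsilon}\ge1-\delta\quad\text{for all $\mu$ and all $f\in\Pm$.}
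\]
Define $R_n^*$ and $\Lambda_n^*$ in the same way from the events $\{f\in\A,\ R(\A)\le\epsilon\}$ and $\{f\in\A,\ \Lambda(\A)\le\epsilon\}$. Note that $B_n^*$ does not require the sub-model to contain $f$. Write
\[
r_n\coloneqq n^{-\beta/(2\beta+d)} .
\]

\begin{theorem}\label{thm:rates}
As $n\to\infty$, with constants depending only on $d,\beta,K,\delta$, one has $R_n^*\asymp\Lambda_n^*\asymp r_n$ and
\[
B_n^*\asymp
\begin{cases}
r_n&\text{if $K\ge3$ or $d\le\beta$,}\\
(\ln n/n)^{1/3}&\text{if $K=2$ and $d>\beta$.}
\end{cases}
\]
In contrast, every model in $\Sm$ has a plug-in classifier with excess error $O(\sqrt{\ln n/n})$ with probability at least $1-\delta$, uniformly in $\mu$ and $f$.
\end{theorem}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:lower}, and the upper bounds from Propositions~\ref{prop:cover} and~\ref{prop:binary}. They are combined in Appendix~\ref{app:rates}.
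\end{proof}

The models in the lower bounds have $\sigma_{\max}\le1$. Hence, under bounded Fisher information, an NML classifier whose sub-model contains the truth needs of order $\epsilon^{-(d+2)}$ samples in the worst case, whereas $O(\epsilon^{-2}\ln(1/\epsilon))$ suffice for learning. The rate $1/\sqrt n$ fails to be uniform even for $d=1$, and no finite amount of smoothness restores it.

\subsection{What no sub-model can achieve}

One might hope to avoid the slow rate by trading leakage for misspecification. The next result limits this trade-off, and does so in terms of the actual error of the classifier.

\begin{theorem}\label{thm:lower}
There are $c>0$ and a model $\Pm\in\Sm$, with positive probabilities and $\sigma_{\max}\le1$, with the following property. For each large $n$ and each case below there is a $\mu$ such that, for every selection rule (even one that knows $\mu$), some $f\in\Pm$ gives
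\[
\prob{R(\A)<\epsilon_n\text{ and }V(\A)<v_n}\le\delta .
\]
\begin{enumerate}
\item $K\ge3$: $\epsilon_n=c\,r_n$ and $v_n=1/2$.
\item $K=2$: $\epsilon_n=c\,r_n$ and $v_n=c\,n^{-d/(2\beta+d)}$.
\item $K=2$ and $d>\beta$: $\epsilon_n=v_n=c(\ln n/n)^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We place many alternatives that are hard to distinguish in disjoint cubes of the parameter space. Each reverses the best label on a few inputs. A sub-model that keeps many of them inherits all of these reversals through its envelope. A sub-model that keeps few of them probably misses the truth, which a second kind of input converts into a large $\Delta$. The details are in Appendix~\ref{app:lower}.
\end{proof}

The second kind of input has classes of very small probability. Some such feature is needed to bound $B_n^*$ from below, since otherwise an accurate plug-in estimate has small $\Delta$ on average. This sensitivity of $\Delta$ is also the obstacle to analysing plug-in rules noted in~\cite[App.~E]{rmg}. The lower bound on $R_n^*$ uses only the first kind of input, where all probabilities are bounded away from zero.

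\subsection{Sub-models that attain the rates}

Distances between conditional distributions are taken in the supremum norm over $(x,y)$. An \emph{$\eta$-net} is a subset of $\Pm$ that has an element within $\eta$ of each $p\in\Pm$. An \emph{$(N,D,\eta)$-partition} divides $\Pm$ into at most $N$ cells. Each cell has an affine space of functions, of dimension less than $D$, such that every $p$ in the cell is within $\eta$ of some $\bar p$ in that space.

\begin{proposition}\label{prop:cover}
Suppose $\Pm$ has an $(N,D,\eta)$-partition and an $\eta$-net of size $Q$. There is a selection rule such that, for all $\mu$ and $f$, with probability at least $1-\delta$ one has $f\in\A$ and
\[
\Lambda(\A)\le C\Big(\eta+\sqrt{\frac Nn}+\frac{\min\{Q,N\ln Q\}}{n}\Big),
\]
where $C$ depends only on $K,D,\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

The rule compares candidates through tests between convex sets, following Le Cam and Birg\'e~\cite{birge}. The usual procedure discards a candidate that loses to any distant rival, and its union bound would cost a factor $\sqrt{\ln N}$ here. We discard a candidate only if the \emph{sum} over cells of its squared distance to the farthest rival that beats it is large. An averaging argument then shows that the survivors are collectively close to one of their number.

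\begin{proposition}\label{prop:binary}
Suppose $\Pm$ has an $\eta$-net of size $Q$, and let $\ell=\ln(2Q/\delta)$. There are an estimator $\hat p\in\Pm$ and, if $K=2$, a selection rule, such that for all $\mu$ and $f$ each of
\[
R(\{\hat p\})\le C\big(\eta+(\ell/n)^{1/2}\big),\quad
B(\A)\le C\big(\eta+(\ell/n)^{1/3}\big)
\]
holds with probability at least $1-\delta$. Here $C$ is absolute.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

The first bound is standard and is included for comparison. The second explains why two classes are special. Binary distributions are ordered, so a sub-model only needs members on both sides of $f(\cdot|x)$ for most $x$. A theorem on committee elections~\cite{jiang} provides $2m$ cells that achieve this on all but a fraction $O(1/m)$ of the inputs. Their leakage is $O(\eta+\sqrt{m\ell/n})$, and balancing the two terms gives the cube root.

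For finite models, the third class makes the dependence on the size of the model exponentially worse.

\begin{corollary}\label{cor:finite}
Fix $K$ and $\delta$, and let $N$ be large and $\epsilon$ small. Over models with at most $N$ elements, the worst-case number of samples needed to ensure $B(\A)\le\epsilon$ with probability $1-\delta$ is $\Theta(N/\epsilon^2)$ if $K\ge3$. It is $\Theta(\epsilon^{-3}\ln N)$ if $K=2$ and $N\ge\epsilon^{-2}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\subsection{A fixed non-identifiable problem}

In Theorem~\ref{thm:lower} the hard distribution changes with $n$, so there is no conflict with the asymptotic rate of~\cite[Prop.~1]{rmg}. For non-identifiable models, almost the same lower bound holds at a single distribution.

\begin{proposition}\label{prop:fixed}
There are $\Pm\in\Sm$ with $\sigma_{\max}\le1$, an input distribution $\mu$, an element $f^*\in\Pm$ and $c>0$ such that the following holds for all large $n$. If a selection rule satisfies $\prob{f\in\A}\ge1/2$ under $\mu$ for every $f\in\Pm$, then under $f^*$
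\[
\E\,R(\A)\ge c\,r_n/(\ln n)^2 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\subsection{Well-conditioned models}

Even when the rate $1/\sqrt n$ does hold, containing the truth can cost a factor $\sqrt d$. Let $d\ge64$, $n\ge d^2$ and $s=d/(90\sqrt n)$. Let $X$ be uniform on $\{\pm d^{-1/2}\}^d$, and for $\|\theta\|_2\le1/10$ put
\begin{equation}\label{eq:linear}
p_\theta(\cdot|x)=\Big(\tfrac13-s+\langle\theta,x\rangle,\ \tfrac13+2s,\ \tfrac13-s-\langle\theta,x\rangle\Big).
\end{equation}
All probabilities lie in $[1/5,1/2]$, and the Fisher matrix averaged over $X$ has all its eigenvalues in $[6/d,7/d]$.

\begin{proposition}\label{prop:linear}
In model \eqref{eq:linear}, for every selection rule there is an $f$ with
\[
\mathbb P\Big\{f\in\A\text{ and }R(\A)<\frac{d}{120\sqrt n}\Big\}\le\sqrt2\,e^{-d/64}.
\]
Moreover, a ball around a suitable estimator contains the truth with probability at least $1-\delta$ and has $\Lambda\le d/\sqrt{\delta n}$, while the plug-in classifier of that estimator has $\E R\le\sqrt{d/n}$.
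\end{proposition}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

In this model, therefore, the balls of Ref.~\cite{rmg} are optimal in order among sub-models that contain the truth, and the leakage bound has the order of their worst-case error. The factor $\sqrt d$ is lost by the classifier itself, which favours the classes whose probabilities are uncertain.

\section{Conclusion}\label{sec:conc}

We have determined the best worst-case guarantee that the leakage bound \eqref{eq:rmg} can provide for smooth parametric models. Learning needs a sample size logarithmic in the number of distinct alternatives, whereas controlling their envelope can need one linear in that number. This produces the nonparametric exponent $\beta/(2\beta+d)$. Excluding the truth from the sub-model improves the order of the bound only for two classes, and then only to $(\ln n/n)^{1/3}$.

These are worst-case statements, and particular models can behave better. Our selection rules are not designed to be computationally efficient, and we have not optimised the dependence on $d$ and $K$ in Theorem~\ref{thm:rates}. The lower bounds do not cover sub-models chosen after seeing the test input, which are a natural place to look for stronger leakage guarantees.

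\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a standard change of measure.

\begin{lemma}\label{lem:list}
Let $P_0,\dots,P_N$ be laws of one sample with $\chi^2(P_i\|P_0)\le\gamma$. Let $\mathbb P_i$ describe $n$ independent samples from $P_i$ together with any auxiliary randomness. Then
\begin{equation}\label{eq:cs}
\mathbb P_i(E)^2\le e^{n\gamma}\,\mathbb P_0(E)
\end{equation}
for every event $E$. Moreover, if $J\subseteq\{1,\dots,N\}$ is computed from the data and $\alpha>0$, then some $i\ge1$ satisfies $\mathbb P_i\{i\in J,\ |J|\le\alpha N\}\le\sqrt{\alpha e^{n\gamma}}$.
\end{lemma}
\begin{proof}
The likelihood ratio has second moment at most $(1+\gamma)^n$ under $\mathbb P_0$, so \eqref{eq:cs} follows from Cauchy--Schwarz. The second claim follows because $\sum_i\mathbb P_0\{i\in J,\ |J|\le\alpha N\}\le\alpha N$.
\end{proof}

\emph{The building block.} Fix smooth functions $\psi,\omega:\mathbb R^d\to[0,1]$. The function $\psi$ has compact support in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. The function $\omega$ has compact support in $(-\frac14,\frac14)^d$, and $\omega(0)=1$.

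Take $0<\epsilon\le1/20$ and positive integers $M,m,k$ with $m\ge8$ and $N\coloneqq mk\le M^d$. Let $\theta_1,\dots,\theta_N$ be centres of distinct cubes of the grid of side $1/M$ in $[0,1]^d$. Put $\psi_i(\theta)=\psi(M(\theta-\theta_i))$, and define $\omega_i$ likewise. We call $\{\psi_i=1\}$ the $i$-th \emph{core}; it contains the support of $\omega_i$.

An input is a pair $(b,\xi)$, where $b\in\{0,1\}$ and $\xi$ is a permutation of $\{1,\dots,N\}$, and $\mu$ is uniform. Let $\kappa=1/2$ if $K=2$, and $\kappa=2/5$ otherwise. For $b=0$ set
\begin{equation}\label{eq:bump}
p_\theta(1|x)=\kappa-\epsilon+3\epsilon g,\quad
p_\theta(2|x)=\kappa+\epsilon-3\epsilon g,
\end{equation}
where $g=\sum_{i:\xi(i)\le k}\psi_i(\theta)\in[0,1]$. Any other classes share the remaining $1/5$ equally. For $b=1$ and a small $a>0$ set
\begin{align*}
p_\theta(2|x)&=a\Big[1+\sum_i(2^{\xi(i)}-1)\,\omega_i(\theta)\Big],\\
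p_\theta(3|x)&=a\Big[1+\sum_i(2^{N+1-\xi(i)}-1)\,\omega_i(\theta)\Big],
\end{align*}
where the second line applies only if $K\ge3$. Classes $y\ge4$ have probability $a$, and class $1$ takes the rest.

Let $P_i$ be the law of a sample under $\theta_i$, and $P_0$ its law under $\theta=0$, where all bumps vanish. The inputs with $b=0$ contribute
\[
\frac1{2m}\,9\epsilon^2\Big(\frac1{\kappa-\epsilon}+\frac1{\kappa+\epsilon}\Big)\le\frac{23\epsilon^2}{m}
\]
to $\chi^2(P_i\|P_0)$. On inputs with $b=1$, the contribution to $\chi^2$, the derivatives of orders $1,\dots,\beta$ and the Fisher matrix are all $O(a)$ as $a\to0$ with the other parameters fixed. We choose $a$ so small that all probabilities are positive, $\chi^2(P_i\|P_0)\le24\epsilon^2/m$, and these derivatives and $\sigma_{\max}$ are at most $1$.

On inputs with $b=0$, derivatives of order $j$ are $O(\epsilon M^j)$ and $\sigma_{\max}=O(\epsilon^2M^2)$. Hence there is $c_0=c_0(d,\beta)\in(0,1/20]$ such that the block lies in $\Sm$ and has $\sigma_{\max}\le1$ whenever
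\begin{equation}\label{eq:smooth}
\epsilon\le c_0M^{-\beta}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $v=1/2$ if $K\ge3$, and $v=1/(2m)$ if $K=2$. Suppose that
\begin{equation}\label{eq:hard}
k\ge\delta^{-4}\quad\text{and}\quad48\,n\epsilon^2\le m\ln k .
\end{equation}
Then for every selection rule some $f=p_{\theta_i}$ gives $\prob{R(\A)<\epsilon/2,\ V(\A)<v}\le\delta$.
\end{lemma}
\begin{proof}
Let $J$ be the set of $j$ such that $p_\theta\in\A$ for some $\theta$ in core $j$, and let $f=p_{\theta_i}$.

Suppose that $|J|\ge m$. The probability over $\xi$ that no $j\in J$ has $\xi(j)\le k$ is at most $(1-1/m)^m\le1/e$, and the probability that $\xi(i)\le k$ is $1/m\le1/8$. So for at least half of the permutations, $\xi(i)>k$ and some $j\in J$ has $\xi(j)\le k$. At the corresponding inputs $(0,\xi)$ we have $u_\A(1|x)=\kappa+2\epsilon$, while every other class has envelope at most $\kappa+\epsilon$. The classifier outputs $1$, although $f(2|x)-f(1|x)=2\epsilon$. Hence $R(\A)\ge\epsilon/2$.

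Suppose next that $|J|<m$ and $i\notin J$, and consider an input $(1,\xi)$ and any $p_\theta\in\A$. If $\theta$ is in no core, or in a core $j$ with $\xi(j)<\xi(i)$, then $f(2|x)\ge2p_\theta(2|x)$. If $K\ge3$ and $\theta$ is in a core $j$ with $\xi(j)>\xi(i)$, then $f(3|x)\ge2p_\theta(3|x)$. So for $K\ge3$ we have $\Delta\ge\ln2$ at every such input. For $K=2$ this holds whenever $\xi(i)>\xi(j)$ for all $j\in J$, which has probability $1/(|J|+1)\ge1/m$. In both cases $V(\A)\ge v$.

The event in the lemma thus implies $i\in J$ and $|J|\le N/k$. By Lemma~\ref{lem:list} and \eqref{eq:hard}, for some $i$ its probability is at most $(e^{24n\epsilon^2/m}/k)^{1/2}\le k^{-1/4}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For cases 1 and 2 take
\[
k=\lceil\delta^{-4}\rceil,\quad M=\lceil n^{1/(2\beta+d)}\rceil,\quad m=\lfloor M^d/k\rfloor,
\]
and $\epsilon=c_1M^{-\beta}$. For large $n$ we have $m\ge8$ and $n\epsilon^2\le c_1^2M^d\le2kc_1^2m$. So \eqref{eq:smooth} and \eqref{eq:hard} hold for a small constant $c_1$. Also $\epsilon\asymp r_n$ and $m\asymp n^{d/(2\beta+d)}$.

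For case 3 take $\epsilon=c_2(\ln n/n)^{1/3}$ and
\[
m=\lceil1/\epsilon\rceil,\quad M=\lfloor(c_0/\epsilon)^{1/\beta}\rfloor,\quad k=\lfloor M^d/m\rfloor .
\]
Then \eqref{eq:smooth} holds, $\ln k\sim\frac13(d/\beta-1)\ln n$, and $n\epsilon^2/m\le c_2^3\ln n$. So \eqref{eq:hard} holds for small $c_2$ and large $n$, and $v\ge\epsilon/4$.

Finally, let the input space of $\Pm$ be the disjoint union of the input spaces of these countably many blocks, all sharing the parameter $\theta$. Given $n$, put $\mu$ on the appropriate block and apply Lemma~\ref{lem:block}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

Given the training inputs, we associate with a function $p$ the vector $(p(y|x_j))_{j,y}\in\mathbb R^{nK}$. For $t\in\{1,2,4,\dots\}$ define the symmetric convex body
\[
U_t\coloneqq\{a+b:\|a\|_\infty\le\eta,\ \|b\|_2\le t\}\subset\mathbb R^{nK},
\]
and let $t(p,q)$ be the least such $t$ with $p-q\in12U_t$.

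\begin{lemma}\label{lem:tests}
Given an $(N,D,\eta)$-partition, one can define from the data a relation ``beats'' on $\Pm$ with the following properties. Of any $p,q$, possibly equal, at least one beats the other. Moreover, let $t_G(p)$ be the largest $t(p,q)$ over those $q$ in the cell $G$ that beat $p$, or $1$ if there are none. Then for every cell $G$,
\[
\E\exp\{t_G(f)^2/2\}\le105^D .
\]
\end{lemma}
\begin{proof}
Condition on the inputs. The vector $\hat f=(\mathbf 1\{y_j=y\})_{j,y}$ has mean $f$. For a unit vector $v$, the variable $\langle v,\hat f\rangle$ is a sum of $n$ independent terms whose squared ranges add up to at most $2$. Hoeffding's inequality gives, for $r>0$,
\begin{equation}\label{eq:hoeff}
\prob{\langle v,\hat f-f\rangle\ge r}\le e^{-r^2}.
\end{equation}

For each cell and each $s\in\{1,2,4,\dots\}$, choose a maximal set of \emph{centres} in the image in $\mathbb R^{nK}$ of the cell's affine space, such that differences of distinct centres lie outside $U_s$. Assign to each $p$ in the cell a centre $c_s(p)$ with $\bar p-c_s(p)\in U_s$. Then $p$ lies in the body $C_s(p)\coloneqq c_s(p)+2U_s$.

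If $t(p,q)=1$, declare that each of $p,q$ beats the other. If $t(p,q)=2s\ge2$, then $C_s(p)$ and $C_s(q)$ are at Euclidean distance more than $4s$, since otherwise $p-q\in4U_s+4U_s+4U_s=12U_s$. For each such unordered pair of bodies, fix a separating hyperplane at distance at least $2s$ from both, without looking at the labels. Declare that $q$ beats $p$ if $\hat f$ lies in the closed half-space containing $C_s(q)$.

Now take $p=f$ and $t=2s$. If $q\in G$ and $t(f,q)=t$, then $q-f\in24U_s$, so $c_s(q)\in f+26U_s$. In the norm with unit ball $U_s$, the centres arising in this way have pairwise distances in $(1,52]$. They lie in an affine space of dimension less than $D$, so a volume comparison shows that there are at most $105^D$ of them. By \eqref{eq:hoeff}, $\prob{t_G(f)=t}\le105^De^{-t^2}$. Therefore
\[
\E\,e^{t_G(f)^2/2}\le e^{1/2}+105^D\sum_{t=2,4,8,\dots}e^{-t^2/2}\le105^D.\qedhere
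\]
\end{proof}

We will use the following consequence of the multiplicative Chernoff bound. If $\mathcal G$ is a finite class of $[0,1]$-valued functions, then with probability at least $1-\delta'$ all $g\in\mathcal G$ satisfy
\begin{equation}\label{eq:chernoff}
\E_Xg(X)\le\frac2n\sum_jg(x_j)+\frac8n\ln\frac{|\mathcal G|}{\delta'} .
\end{equation}
For a finite non-empty $F\subseteq\Pm$, write
\[
\osc_F(x)\coloneqq\max_y\max_{p,q\in F}|p(y|x)-q(y|x)| .
\]

\begin{lemma}\label{lem:osc}
Suppose $\Pm$ has an $\eta$-net of size $Q$. Fix an integer $S\ge1$ and let $H=\min\{Q,S\ln Q\}$. With probability at least $1-\delta'$, all $F\subseteq\Pm$ with $|F|\le S$ and all $p^*\in F$ satisfy
\begin{align*}
\E_X\osc_F(X)\le54\eta&+48\Big(\frac1n\sum_{q\in F}t(p^*,q)^2\Big)^{1/2}\\
&+\frac{8(H+\ln(1/\delta'))}n .
\end{align*}
\end{lemma}
\begin{proof}
On the sample, write $q-p^*=a_q+b_q$ with $\|a_q\|_\infty\le12\eta$ and $\|b_q\|_2\le12\,t(p^*,q)$. Then
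\[
\osc_F(x_j)\le24\eta+2\Big(\sum_{q\in F}\sum_yb_q(j,y)^2\Big)^{1/2}.
\]
By Jensen's inequality, the sample mean of $\osc_F$ is at most $24\eta+24(\sum_qt(p^*,q)^2/n)^{1/2}$. Replacing each element of $F$ by a nearest net point changes $\osc_F$ by at most $2\eta$ everywhere. At most $e^H$ subsets of the net arise in this way, and we apply \eqref{eq:chernoff} to their oscillations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Adding empty cells if necessary, assume there are exactly $N$. Let $\tau=2\ln(2\cdot105^D/\delta)$ and select
\[
\A=\Big\{p\in\Pm:\sum_Gt_G(p)^2\le N\tau\Big\},
\]
or any sub-model if this set is empty. By convexity and Lemma~\ref{lem:tests},
\[
\E\exp\Big\{\frac1{2N}\sum_Gt_G(f)^2\Big\}\le105^D .
\]
Markov's inequality shows that $f$ belongs to the displayed set with probability at least $1-\delta/2$. Assume that it does.

We reduce $\A$ to a finite set using barycentric spanners~\cite{awerbuch}. For each cell $G$ that meets $\A$, the functions $\{\bar p:p\in\A\cap G\}$, on the whole input space, form a bounded set of affine dimension less than $D$. In its affine hull, choose a simplex with vertices in this set whose volume is at least half the supremum of such volumes. By Cramer's rule, every $\bar p$ in the set is an affine combination of the at most $D$ vertices, with coefficients in $[-2,2]$. Let $F\subseteq\A$ consist of one preimage of each vertex, over all cells. For all $p\in\A$ and $p^*\in F$ it follows that
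\[
|p(y|x)-p^*(y|x)|\le\eta+2D\big(\eta+\osc_F(x)\big).
\]
Taking the supremum over $p$ and summing over $y$ gives
\begin{equation}\label{eq:span}
\Lambda(\A)\le KD\big(3\eta+2\,\E_X\osc_F(X)\big).
\end{equation}

Every pair has a winner, and $F$ has at most $D$ points in each cell. Hence
\begin{align*}
\sum_{p,q\in F}t(p,q)^2&\le2\sum_{p\in F}\ \sum_{q\in F:\,q\text{ beats }p}t(p,q)^2\\
&\le2\sum_{p\in F}D\sum_Gt_G(p)^2\le2|F|DN\tau .
\end{align*}
So some $p^*\in F$ has $\sum_{q\in F}t(p^*,q)^2\le2DN\tau$. Lemma~\ref{lem:osc} with $S=DN$ and $\delta'=\delta/2$, combined with \eqref{eq:span}, completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:binary}}\label{app:binary}

We use the following case of a theorem of Jiang, Munagala and Wang~\cite[Thm.~1]{jiang}. \emph{If $n$ voters each rank a finite set of candidates and $m\ge1$ is an integer, then there is a non-empty committee of at most $m$ candidates such that no candidate is ranked above all of its members by more than $32n/m$ voters.}

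\begin{proof}
We may assume $n\ge\ell$. Below, $C$ denotes absolute constants. Assigning each $p$ to a nearest net point gives a $(Q,1,\eta)$-partition whose cells have diameter at most $2\eta$. Let $\tau=2\ln(315Q/\delta)\le C\ell$ and
\[
\A_0=\{p:t_G(p)^2\le\tau\text{ for every cell }G\}.
\]
By Lemma~\ref{lem:tests}, Markov's inequality and a union bound, $f\in\A_0$ with probability at least $1-\delta/3$. Assume this; if $\A_0$ is empty, the outputs are arbitrary. Any $p,q\in\A_0$ have $t(p,q)^2\le\tau$, as one beats the other. Fix $S$. By Lemma~\ref{lem:osc} and $\osc_F\le1$, outside a further event of probability $\delta/3$, all $F\subseteq\A_0$ with $|F|\le S$ satisfy
\begin{equation}\label{eq:small}
\E_X\osc_F(X)\le C\big(\eta+\sqrt{S\ell/n}\big).
\end{equation}
For any $\hat p\in\A_0$ we have $R(\{\hat p\})\le2\,\E_X\osc_{\{f,\hat p\}}(X)$. Taking $S=2$ proves the first claim.

Now let $K=2$, $m=\lceil(n/\ell)^{1/3}\rceil$ and $S=2m$. For each label $y$ we hold an election. The candidates are the cells that meet $\A_0$, and voter $j$ ranks them by decreasing $u_G(y|x_j)$, breaking ties arbitrarily. Let $J_y$ be a committee as above, and let $\A$ be the union of the cells in $J_1\cup J_2$.

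Call $x$ \emph{missed} if $f(y|x)>u_\A(y|x)$ for some $y$. The cell $G_0$ of $f$ is a candidate, and at a missed input
\[
u_{G_0}(y|x)>\max_{G\in J_y}u_G(y|x)
\]
for some $y$. For each $y$, this inequality holds for at most a fraction $32/m$ of the training inputs. As $y$ and the committee vary, it defines at most $2Q^m$ indicator functions. By \eqref{eq:chernoff}, outside an event of probability $\delta/3$, the missed inputs have measure at most $C(1/m+m\ell/n)$.

Suppose $x$ is not missed, and put
\[
w(x)=e^{\Lk(x)}-1=\sup_{p\in\A}p(1|x)-\inf_{p\in\A}p(1|x).
\]
Let $y$ be a label with $f(y|x)\le1/2$, and $y'$ the other one. Every $p\in\A$ has $p(y'|x)\ge f(y'|x)-w$. Letting $p(y|x)$ approach $u_\A(y|x)\ge f(y|x)$ shows that $e^{\Delta(x)}\le1/(1-2w)$ if $w<1/2$. For $w\le1/5$ this gives
\[
e^{\Delta(x)+\Lk(x)}-1\le\frac{3w}{1-2w}\le5w,
\]
and for $w>1/5$ the integrand of $B$ is at most $1\le5w$.

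Finally, let $F$ contain one point of $\A_0$ from each selected cell. Then $w\le\osc_F+4\eta$, and \eqref{eq:small} yields
\[
B(\A)\le C\big(\eta+1/m+m\ell/n+\sqrt{m\ell/n}\big).
\]
The choice of $m$ gives the second claim.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rates} and Corollary~\ref{cor:finite}}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Since $\delta<1-\delta$, Theorem~\ref{thm:lower} and \eqref{eq:order} give $R_n^*\ge c\,r_n$ and $B_n^*\ge\min\{\epsilon_n,v_n\}$. For $B_n^*$ we use case 1 if $K\ge3$, case 2 if $K=2$ and $d\le\beta$ (so that $v_n\ge c\,r_n$), and case 3 otherwise.

For the upper bounds, a grid in the parameter space shows that each model in $\Sm$ has an $\eta$-net of size $Q\le(2+d/\eta)^d$. Divide $[0,1]^d$ into $N=M^d$ cubes, with $M=\lceil n^{1/(2\beta+d)}\rceil$, and assign each $p\in\Pm$ to a cube containing one of its parameters. Taylor expansion to degree $\beta-1$ in each cube shows that this is an $(N,D,\eta)$-partition with
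\[
D=\binom{d+\beta-1}{d},\qquad\eta=(d/M)^\beta .
\]
Both $\eta$ and $\sqrt{N/n}$ are $O(r_n)$, and $N\ln Q/n=O(r_n^2\ln n)=O(r_n)$. Proposition~\ref{prop:cover} gives $\Lambda_n^*=O(r_n)$, and \eqref{eq:order} gives $\max\{R_n^*,B_n^*\}\le\Lambda_n^*$. The remaining claims follow from Proposition~\ref{prop:binary} with $\eta=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The upper bounds are Propositions~\ref{prop:cover} and~\ref{prop:binary} with $\eta=0$, $D=1$ and $Q\le N$. For the lower bounds, apply Lemma~\ref{lem:block}, with $4\epsilon$ in place of $\epsilon$, to rules that select subsets of $\{p_{\theta_i}:i\le mk\}$. Condition \eqref{eq:smooth} is not needed here. For $K\ge3$ take $k=\lceil\delta^{-4}\rceil$ and $m=\lfloor N/k\rfloor$. For $K=2$ take $m=\lfloor1/(4\epsilon)\rfloor$ and $k=\lfloor N/m\rfloor\ge\sqrt N$. In both cases, whenever $n\le m\ln k/(768\epsilon^2)$, some $f$ gives $B(\A)\ge2\epsilon$ with probability at least $1-\delta$.
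\end{proof}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
For each level $l\ge7$ choose $N_l=\lfloor2^{ld}/(2l^2)\rfloor\ge1$ dyadic cubes of side $2^{-l}$, with disjoint interiors over all levels. This can be done in order of increasing $l$, as the total volume is less than $1$. Let $\theta_{l,j}$ be their centres, and put $\epsilon_l=c_02^{-l\beta}$.

The inputs are the pairs $(l,j)$ with $j\le N_l$. Let $\mu(l,j)=w_l/N_l$, where the weights $w_l\propto l^{-2}$ sum to $1$. At input $(l,j)$, define $p_\theta$ by \eqref{eq:bump} with $\epsilon=\epsilon_l$ and $g=\psi(2^l(\theta-\theta_{l,j}))$. By \eqref{eq:smooth}, the model lies in $\Sm$ and has $\sigma_{\max}\le1$. Let $f^*$ correspond to $\theta=(\frac12,\dots,\frac12)$, where all bumps vanish.

The distribution $p_{\theta_{l,j}}$ differs from $f^*$ only at input $(l,j)$. The $\chi^2$ divergence of its sample law from that of $f^*$ is at most $46w_l\epsilon_l^2/N_l\le C2^{-l(2\beta+d)}$, for a constant $C$. Take the least $l\ge7$ with $Cn2^{-l(2\beta+d)}\le\ln2$, so that $\epsilon_l\asymp r_n$ and $w_l\asymp(\ln n)^{-2}$.

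By assumption, the event $\{p_{\theta_{l,j}}\in\A\}$ has probability at least $1/2$ under $p_{\theta_{l,j}}$. By \eqref{eq:cs} it has probability at least $1/8$ under $f^*$. On this event $h_\A(l,j)=1$, which under $f^*$ has excess error $2\epsilon_l$ at that input. Summing over $j$ gives $\E R(\A)\ge w_l\epsilon_l/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\begin{proof}
The lower bound is a blowing-up argument in the style of Ref.~\cite{agk}. Let $\Omega=\{\pm d^{-1/2}\}^d$ and $\rho=6s=d/(15\sqrt n)$, and consider the hypotheses $\theta=\rho\zeta$ with $\zeta\in\Omega$. Define
\begin{align*}
J&=\{\zeta\in\Omega:p_{\rho\zeta}\in\A\},\\
W&=\{x\in\Omega:\langle\zeta,x\rangle\le1/2\text{ for all }\zeta\in J\}.
\end{align*}
For $x\notin W$ we have $u_\A(1|x)>\frac13-s+\frac\rho2=u_\A(2|x)$, so $h_\A(x)\ne2$. The excess error at $x$ is then at least $\rho/2-|\langle\theta,x\rangle|$. Since $\E_X|\langle\theta,X\rangle|\le\rho/\sqrt d\le\rho/8$,
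\[
R(\A)\ge\tfrac\rho2\big(1-\mu(W)\big)-\tfrac\rho8 .
\]
Thus $R(\A)<\rho/8=d/(120\sqrt n)$ implies $\mu(W)>1/2$.

Suppose that this holds and that $J$ is non-empty. The sets $J$ and $W$ are at Hamming distance at least $d/4$. Let $h$ be the mean Hamming distance from $X$ to $J$. McDiarmid's inequality gives $\mu(J)\le e^{-2h^2/d}$ and $\mu(W)\le e^{-2(d/4-h)_+^2/d}$. Hence $\mu(J)\mu(W)\le e^{-d/16}$, and so $\mu(J)\le2e^{-d/16}$.

Relative to $\theta=0$, each hypothesis has $\chi^2$ divergence
\[
\gamma=\frac{2\rho^2}{d(1/3-s)}\le\frac{7\rho^2}d\le\frac d{32n}.
\]
Lemma~\ref{lem:list} with $\alpha=2e^{-d/16}$ proves the first claim.

For the remaining claims, the estimator
\[
\frac d{2n}\sum_jx_j\big(\mathbf 1\{y_j=1\}-\mathbf 1\{y_j=3\}\big)
\]
is unbiased and has mean squared error at most $d^2/(4n)$. Its projection $\hat\theta$ onto the parameter ball obeys the same bound. The plug-in classifier has excess error at most $2\,\E_X|\langle\hat\theta-\theta,X\rangle|\le2\|\hat\theta-\theta\|_2/\sqrt d$, whose mean is at most $\sqrt{d/n}$. By Markov's inequality, the parameters within distance $d/(2\sqrt{\delta n})$ of $\hat\theta$ include $\theta$ with probability at least $1-\delta$. Their envelope exceeds $p_{\hat\theta}$ by at most this radius in classes $1$ and $3$, and equals it in class $2$. Hence $\Lambda\le d/\sqrt{\delta n}$.
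\end{proof}

\begin{thebibliography}{99}

\bibitem{shtarkov}
Y.~M. Shtar'kov, ``Universal sequential coding of single messages,'' \emph{Problemy Peredachi Informatsii}, vol.~23, no.~3, 1987.

\bibitem{issa}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.

\bibitem{fogel}
Y.~Fogel and M.~Feder, ``Universal learning of individual data,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{rmg}
F.~E. Rosas, P.~A.~M. Mediano, and M.~Gastpar, ``Learning, compression, and leakage: Minimising classification error via meta-universal compression principles,'' arXiv preprint, Oct. 2020.

\bibitem{hanneke}
S.~Hanneke and L.~Yang, ``Minimax analysis of active learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

\bibitem{russo}
D.~Russo and B.~Van~Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Proc. NeurIPS}, 2013.

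\bibitem{foster}
D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu, ``Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective,'' in \emph{Proc. COLT}, 2021.

\bibitem{diuk}
C.~Diuk, L.~Li, and B.~R. Leffler, ``The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning,'' in \emph{Proc. ICML}, 2009, pp. 249--256.

\bibitem{dong}
K.~Dong, J.~Yang, and T.~Ma, ``Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{naiman}
D.~Q. Naiman, ``Average width optimality of simultaneous confidence bounds,'' \emph{Ann. Statist.}, vol.~12, no.~4, pp. 1199--1214, 1984.

\bibitem{stone}
C.~J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol.~10, no.~4, 1982.

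\bibitem{birge}
L.~Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, no.~3, 2006.

\bibitem{jiang}
Z.~Jiang, K.~Munagala, and K.~Wang, ``Approximately stable committee selection,'' in \emph{Proc. ACM STOC}, 2020, arXiv:1910.14008.

\bibitem{awerbuch}
B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, 2008.

\bibitem{agk}
R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.

\end{thebibliography}

\end{document}
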